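\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{The Linnik and Marcinkiewicz theorems for complex and quaternion
random variables and for commuting diagonalizable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two finite linear forms, with nonzero complex coefficients, in
independent identically distributed complex random variables. We find
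necessary and sufficient conditions on the coefficients under which the
equality of the distributions of the forms characterizes Gaussian random
variables in the narrow sense. No moments are assumed. We obtain such a
criterion for quaternion random variables under Linnik's assumption that the
largest moduli of the coefficients of the two forms differ, and in some
further cases. For variables with all moments we prove the analogue of the
Marcinkiewicz theorem for all finite complex and quaternion forms. Finally, we
consider forms in $\R^d$ whose coefficients are commuting nonsingular matrices,
diagonalizable over $\C$, and which admit a nonsingular Gaussian solution. We
prove that they characterize the Gaussian distribution if and only if a
condition of Linnik's type holds on each common eigenvector and one more
condition holds on each pair of eigenvectors.
\end{abstract}

\section{Introduction}

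We identify complex numbers with points of $\R^2$ and quaternions with points
of $\R^4$. A complex or quaternion random variable is \emph{Gaussian in the
wide sense} if the corresponding random vector is Gaussian, possibly
degenerate. It is \emph{Gaussian in the narrow sense} if in addition its
covariance matrix is scalar. Feldman \cite{F} showed that the independence of
two linear forms never singles out the nondegenerate Gaussian variables in the
narrow sense. He showed the same for Heyde's symmetry condition for two
variables. We study a third classical property of a pair of forms, the equality
of their distributions. This property can single out the narrow sense, and our
aim is to decide when it does.

Let $\xi_1,\xi_2,\dots$ be independent random vectors in $\R^d$ with a common
distribution $\mu$, let $A_j,B_j$ be nonsingular matrices, and put
\begin{equation}\label{forms}
L_1=A_1\xi_1+\dots+A_{n_1}\xi_{n_1},\qquad
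L_2=B_1\xi_1+\dots+B_{n_2}\xi_{n_2}.
\end{equation}
We call $\mu$, and also $\xi_1$, a \emph{solution} if $L_1$ and $L_2$ are
identically distributed.

A \emph{similarity} is a matrix $aU$, where $U$ is orthogonal and $a>0$. The
number $a$ is its \emph{modulus}. Multiplication by a nonzero complex number or
quaternion is a similarity. Suppose that $A_j,B_j$ are similarities with moduli
$a_j,b_j$, and put
\[
\sigma(z)=\sum_j a_j^z-\sum_j b_j^z,\qquad
\tau(z)=\frac{\sigma(z)}{\sin(\pi z/2)}.
\]
We have $\sigma\equiv0$ exactly when the list $(a_j)$ is a permutation of the
list $(b_j)$. A Gaussian solution other than a point mass exists exactly when
$\sigma(2)=0$. A coefficient is called \emph{leading} if its modulus is the
largest of all the numbers $a_j,b_j$. Let $p$ and $q$ be the numbers of leading
coefficients in $L_1$ and $L_2$. We say that the moduli satisfy
\emph{condition} (L) if $\sigma\not\equiv0$ and one of the following holds.
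\begin{itemize}
\item[(L1)] $\tau$ has no positive zeros, that is, all positive zeros of
$\sigma$ are simple and are even integers.
\item[(L2)] $p\ne q$; $\tau$ has exactly one positive zero $\gamma$, and it is
a simple zero of $\tau$; $\sigma$ has no zeros in $(\gamma,\infty)$; and
$\lfloor\gamma/2\rfloor$ is odd.
\end{itemize}
In this notation Linnik's theorem (\cite{L}, see also \cite[Chapter 2]{KLR})
reads as follows.

\begin{thmA}
Let $d=1$, $\sigma(2)=0$ and $\max a_j\ne\max b_j$. All solutions are Gaussian
if and only if condition {\rm(L)} holds.
\end{thmA}

Zinger \cite{Z1} settled the case $\max a_j=\max b_j$ on the real line.
Earlier, Marcinkiewicz \cite{M} had proved that if $d=1$ and
$\sigma\not\equiv0$, then every solution with all moments is Gaussian. For a
recent account and a statistical application see \cite{BSS}.

In higher dimensions the best understood case is that of P\'olya's theorem,
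where one of the forms has a single term. It was studied by Vakhania \cite{V}
for complex variables and by Vakhania and Chelidze \cite{VC} for quaternion
variables. Meiners and Mentemeier \cite{MM} solved equations of this type with
random similarities as coefficients. Sufficient conditions for some matrix
coefficients are given in \cite{E,GO}. We know of no earlier necessary and
sufficient condition for two general forms with non-real coefficients. We prove
the following statement.

\begin{theorem}\label{th1}
Let the coefficients of \eqref{forms} be similarities of $\R^d$, and let
$\sigma(2)=0$.

$1$. If {\rm(L)} fails, then there is a rotation invariant non-Gaussian
solution.

$2$. If {\rm(L)} holds, then all solutions are Gaussian in each of the
following cases:
\begin{itemize}
\item[\rm(a)] $d\le2$;
\item[\rm(b)] $d$ is arbitrary and $\max a_j\ne\max b_j$;
\item[\rm(c)] $d\le4$, and either {\rm(L1)} holds, or $\min(p,q)=1$, or the
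leading coefficients commute.
\end{itemize}
\end{theorem}

We say that the forms \emph{characterize Gaussian variables in the narrow
sense} if all solutions are Gaussian in the narrow sense and some solution is
not a point mass.

\begin{corollary}\label{cor}
Let $L_1=\sum\alpha_j\xi_j$ and $L_2=\sum\beta_j\xi_j$ be finite forms with
nonzero coefficients, and let $a_j=|\alpha_j|$, $b_j=|\beta_j|$.

$1$. In the complex case the forms characterize Gaussian variables in the
narrow sense if and only if $\sigma(2)=0$, {\rm(L)} holds, and
$\sum\alpha_j^2\ne\sum\beta_j^2$.

$2$. In the quaternion case assume that $\min(p,q)\le1$, or $p=q$, or the
leading coefficients commute. Then the forms characterize Gaussian variables in
the narrow sense if and only if $\sigma(2)=0$, {\rm(L)} holds, and
$\sum\alpha_ju\bar\alpha_j\ne\sum\beta_ju\bar\beta_j$ for every purely
imaginary quaternion $u\ne0$.
\end{corollary}

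For example, $2\cdot5^z-7^z-1$ has only the real zeros $0$ and $2$, both
simple. Hence the complex forms $5\xi_1+5\xi_2$ and $7\xi_1+i\xi_2$
characterize Gaussian variables in the narrow sense.

The complex problem is thus solved for all coefficients. One quaternion case
remains open, see Remark \ref{r-open}. When all moments exist, no quaternion
case is left out.

\begin{theorem}\label{th2}
Let the coefficients of \eqref{forms} be similarities of $\R^d$, and let
$\sigma\not\equiv0$. Assume that $d\le4$ or $\max a_j\ne\max b_j$. Then every
solution with finite moments of all orders is Gaussian.
\end{theorem}

Our last result concerns coefficients that stretch different directions by
different amounts. Here a condition appears which has no counterpart on the
line.

\begin{theorem}\label{th3}
Let $A_j,B_j$ be commuting nonsingular real $(d\times d)$-matrices,
diagonalizable over $\C$. Fix a common eigenbasis in $\C^d$, and let
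$a_{jk},b_{jk}$ be the moduli of the eigenvalues of $A_j,B_j$ on its $k$-th
vector. Assume that $\sum_ja_{jk}^2=\sum_jb_{jk}^2$ for all $k$. Then all
solutions are Gaussian if and only if the following two conditions hold.

$1$. For each $k$ the lists $(a_{jk})_j$ and $(b_{jk})_j$ satisfy {\rm(L)}.

$2$. For all $k\ne l$ the list $(a_{jk}a_{jl})_j$ is not a permutation of the
list $(b_{jk}b_{jl})_j$.
\end{theorem}

The assumption on the sums of squares says exactly that some Gaussian solution
has a nonsingular covariance matrix. Note that triples and larger sets of
eigenvectors impose no further conditions.

The Mellin transform method, the use of positivity to locate a real
singularity, and the form of the counterexamples in Section 3 come from the
one-dimensional theory of Linnik and Zinger \cite{L,KLR,Z1,Z2}. We apply them
to spherical means. Two new difficulties then arise. On the line, coefficients
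of equal modulus cancel near the origin after symmetrization. Complex
coefficients such as $10$ and $6+8i$ do not cancel, and spherical means alone
do not recognize the Gaussian law (Remark \ref{r-bessel}). This is dealt with
in Section 2. The second difficulty is to pass from Gaussian marginals to a
Gaussian joint distribution. This is done in Section 4, by studying the zeros
of the moment generating function.

\section{Proof of Theorem \ref{th2}}

A distribution with characteristic function $f$ is a solution if and only if
\begin{equation}\label{fe}
\prod_jf(A_j^*y)=\prod_jf(B_j^*y),\qquad y\in\R^d.
\end{equation}
If $\xi_1$ is a solution, then so is $\eta=\xi_1-\xi_2$. By Cram\'er's theorem
$\xi_1$ is Gaussian if $\eta$ is. So, whenever we prove that solutions are
Gaussian, we work with a symmetric solution $\eta$ whose characteristic
function $f$ is nonnegative. We may multiply $\eta$, or all the coefficients,
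by a positive number. We shall use the other theorem of Marcinkiewicz \cite{M}:
a characteristic function of the form $e^P$, with $P$ a polynomial, is
Gaussian.

We write $d\theta$ for the uniform probability measure on the unit sphere. For
a function $F$ on the sphere put $\bar F=\int F\,d\theta$ and $\|F\|=\sup|F|$.
The letters $C,c$ denote positive constants, which may change from line to
line. Recall that
\begin{equation}\label{beta}
\int|\theta_1|^z\,d\theta=
\frac{\Gamma(d/2)\,\Gamma((z+1)/2)}{\sqrt\pi\,\Gamma((z+d)/2)},\qquad \re z>-1.
\end{equation}
The proof of Theorem \ref{th2} rests on three lemmas.

\begin{lemma}\label{l-rec}
Let $\sigma\not\equiv0$. Let $N\ge0$ be a locally bounded function on
$[0,\infty)$ such that $\sum N(a_jr)=\sum N(b_jr)$ for all $r$. Then $N$ grows
at most polynomially. If $N$ vanishes near $0$, then $N\equiv0$.
\end{lemma}

\begin{proof}
Cancel equal terms and isolate the largest remaining modulus. This gives
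$N(r)\le C\sup_{s\le\lambda r}N(s)$ with some $\lambda<1$. Both claims follow
by iteration.
\end{proof}

\begin{lemma}\label{l-conv}
Let $d\le4$. Let $K\ge0$ be a smooth convex function in the open unit ball of
$\R^d$, with $K(0)=0$. If $\int K(r\theta)\,d\theta$ is a polynomial in
$r\in[0,1)$, then $K(r\theta)$ converges to a finite limit as $r\uparrow1$,
uniformly in $\theta$.
\end{lemma}

\begin{proof}
The function $K(r\theta)$ is nondecreasing in $r$. Put $r_n=1-2^{-n}$,
$K_n(\theta)=K(r_n\theta)$ and $k_n=1+\|K_n\|$. The function $K$ is integrable
over the unit ball, and $K(r_n\theta)$ does not exceed the mean of $K$ over the
ball of radius $2^{-n}$ centered at $r_n\theta$. Hence $k_n=O(2^{4n})$.

By convexity in $r$ and by the hypothesis,
\[
D_n:=2(K_{n+1}-K_n)-(K_n-K_{n-1})\ge0,\qquad \bar D_n=O(4^{-n}).
\]
A segment of half-length $2^{-n/2-1}$, tangent at its midpoint to the sphere of
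radius $r_n$, lies in the ball of radius $r_{n+1}$. On that ball
$0\le K\le k_{n+1}$. By convexity, the Lipschitz constant of $K_n$ is at most
$C2^{n/2}k_{n+1}$. So both $\|D_n\|$ and the Lipschitz constant of $D_n$ are at
most $\Lambda_n=C2^{n/2}k_{n+2}$. Consequently $D_n\ge\|D_n\|/2$ on a spherical
cap of radius $\|D_n\|/(2\Lambda_n)$. The sphere has dimension at most $3$, so
$\bar D_n\ge c\|D_n\|^4\Lambda_n^{-3}$. Thus
\[
\|D_n\|\le C2^{-n/8}k_{n+2}^{3/4}.
\]

Put $e_n=\|K_{n+1}-K_n\|$. Then $e_n\le(e_{n-1}+\|D_n\|)/2$. Suppose that
$k_n=O(2^{\omega n})$ with $\omega>0$. It follows that $e_n=O(2^{\omega'n})$,
where $\omega'=\frac34\omega-\frac18$. If $\omega'>0$, this gives
$k_n=O(2^{\omega'n})$, and we repeat the argument. Starting from $\omega=4$ we
obtain the exponents $\frac92(\frac34)^i-\frac12$. None of them is zero, and
eventually one is negative. Hence $\sum e_n<\infty$. Together with monotonicity
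in $r$, this proves the lemma.
\end{proof}

\begin{lemma}\label{l-key}
Let $\eta$ be a symmetric random vector in $\R^d$ with all moments, and let
$\kappa_k(\theta)$ be the $k$-th cumulant of $\ip\eta\theta$. Assume that
$\bar\kappa_k=0$ for all large $k$. Put
$\rho=\sup\{r\ge0:\E e^{r|\eta|}<\infty\}$. Then $\rho>0$. If $d\le4$, then
$\rho=\infty$.
\end{lemma}

\begin{proof}
Put $x_k(\theta)=\E\ip\eta\theta^k/k!$. These functions are nonnegative, and
they vanish for odd $k$. By \eqref{beta}, for even $k\ge2$,
\begin{equation}\label{nik}
\bar x_k\le\|x_k\|\le\E|\eta|^k/k!\le Ck^{(d-1)/2}\bar x_k .
\end{equation}
Hence $\rho$ is the radius of convergence of $\sum\bar x_kr^k$. Let
$M(y)=\E e^{\ip\eta y}$, and let $H$ be the polynomial
$\sum\bar\kappa_kr^k/k!$. Suppose that the lemma is false. After scaling,
either $\rho=0$, or $\rho=1$ and $d\le4$.

1. Let $\rho=1$ and $d\le4$. We show that
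\begin{equation}\label{smooth}
\sum_kk^n\|x_k\|<\infty\quad\text{for every }n.
\end{equation}
The function $K=\log M$ is nonnegative, convex and real analytic in the open
unit ball, and
\begin{equation}\label{mean}
\int\log M(r\theta)\,d\theta=H(r),\qquad 0\le r<1 .
\end{equation}
By Lemma \ref{l-conv}, the sum $\sum x_k(\theta)=\lim_{r\uparrow1}M(r\theta)$
is finite and continuous. So $1\le M\le C$ on the closed unit ball, and by
Dini's theorem the series $\sum x_k$ converges uniformly.

Fix $n\ge2$ and $0<\varepsilon<1$. For $r<1$ put
$m_j=\sum_kk^jx_k(\theta)r^k$. Split this sum at an index beyond which
$\sum x_k\le\varepsilon$. H\"older's inequality gives
\[
m_j\le C_\varepsilon+\varepsilon^{1/n}m_n^{j/n},\qquad 1\le j<n .
\]
The derivative $(r\partial_r)^n\log M(r\theta)$ equals $m_n/M$ plus a fixed
linear combination of products $\prod_i(m_{j_i}/M)$. Each product has at least
two factors, with $j_i\ge1$ and $\sum j_i=n$. Therefore
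\[
(r\partial_r)^n\log M(r\theta)\ge
(c-C\varepsilon^{2/n})m_n-C_\varepsilon(1+m_n^{1-1/n}),
\]
where $c,C$ do not depend on $\varepsilon$. For a small fixed $\varepsilon$ the
right side is at least $cm_n/2-C'$. Integrate over $\theta$ and use
\eqref{mean}. We find that $\bar m_n$ stays bounded as $r\uparrow1$. With
\eqref{nik} this gives \eqref{smooth}.

2. For $k\ge1$ define nonnegative functions on the sphere by
\[
y_k=x_k\quad\text{if }\rho=0,\qquad
y_k(\theta)=\frac1{M(\theta)}\sum_l\binom lkx_l(\theta)\quad\text{if }\rho=1 .
\]
In both cases we have the identity of formal power series
\begin{equation}\label{formal}
\int\log\Big(1+\sum_{k\ge1}y_k(\theta)t^k\Big)d\theta=H(\rho+t)-H(\rho).
\end{equation}
For $\rho=1$ it follows by differentiating \eqref{mean} at $r=1$ from the left,
which \eqref{smooth} permits. In both cases also
\begin{equation}\label{nik2}
\|y_k\|\le Ck^{d+1}(\bar y_k+\bar y_{k+1}+\bar y_{k+2}).
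\end{equation}
For $\rho=0$ this follows from \eqref{nik}. For $\rho=1$ use $1\le M\le C$, the
bound $\|x_l\|\le Cl^2\bar x_l$, and
\[
l^2\binom lk=k^2\binom lk+(k+1)(2k+1)\binom l{k+1}+(k+1)(k+2)\binom l{k+2}.
\]

3. Put $s=d+3$ and $n_0=\max(6,\deg H)$. Choose $C_0>0$ with
$\bar y_k\le C_0k^{-s}$ for $k\le n_0$. We claim that for a sufficiently large
$T\ge1$,
\begin{equation}\label{ind}
\bar y_k\le C_0k^{-s}T^{(k-3)_+},\qquad k\ge1 .
\end{equation}
Let $n>n_0$, and assume \eqref{ind} for $k<n$. If $k\le n/2$, then $k+2<n$, and
\eqref{nik2} gives $\|y_k\|\le C_1k^{-2}T^{k-1}$. Here $C_1$ does not depend on
$n$ or $T$. The coefficient of $t^n$ in \eqref{formal} is zero. Expand the
logarithm, and in each product put a factor with the largest index first. We
get
\[
\bar y_n\le\sum_{l\ge2}\
\sum_{\substack{k_1+\dots+k_l=n\\ k_1\ge k_2,\dots,k_l\ge1}}
\bar y_{k_1}\prod_{i=2}^l\|y_{k_i}\| .
\]
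In this sum $n/l\le k_1<n$, and $k_i\le n/2$ for $i\ge2$. When our bounds are
inserted, $T$ occurs with the exponent
\[
n-3-(l-1)+(3-k_1)_+\le n-3-(l-1)/3 .
\]
Indeed, if $k_1\le2$, then $l\ge4$, since $n\ge7$. As $\sum k^{-2}<2$, we
obtain
\[
\bar y_n\le C_0n^{-s}T^{n-3}\sum_{l\ge2}l^s\big(2C_1T^{-1/3}\big)^{l-1}.
\]
The last sum does not depend on $n$ and is less than $1$ for large $T$. This
proves \eqref{ind}.

By \eqref{ind}, the series $\sum\bar y_kt^k$ converges for some $t>0$. Hence
$\sum\bar x_k(\rho+t)^k$ converges, which is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Let $\eta$ be a symmetric solution with all moments. Equate the $k$-th
cumulants of $\ip{L_1}\theta$ and $\ip{L_2}\theta$ and integrate over $\theta$.
We get $\sigma(k)\bar\kappa_k=0$. Since $\sigma(k)\ne0$ for large $k$, Lemma
\ref{l-key} applies.

If $d\le4$, then $\rho=\infty$. Suppose instead that, say,
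$a=\max a_j>b=\max b_j$. For $r<\rho/b$ we have
$\E e^{r|L_1|}=\E e^{r|L_2|}<\infty$. By independence and Fubini's theorem,
$\E e^{ra|\eta|}<\infty$. Thus $\rho\ge\rho a/b$. Since $\rho>0$, again
$\rho=\infty$.

So $M(z)=\E e^{\ip\eta z}$ is an entire function on $\C^d$, and it satisfies
\eqref{fe}. The function $\log M$ is nonnegative and convex on $\R^d$, and its
spherical mean is a polynomial. Estimating its value at a point by its mean
over the unit ball around that point, we see that it grows at most
polynomially. Since $|M(z)|\le M(\re z)$, the function $M$ has finite order.
Put
\[
N(r)=\int\frac1{2\pi}\int_0^{2\pi}\log|M(re^{i\varphi}\theta)|\,d\varphi\,d\theta .
\]
By Jensen's formula, $N$ is nonnegative and nondecreasing, and it vanishes near
$0$. By \eqref{fe}, $\sum N(a_jr)=\sum N(b_jr)$. Lemma \ref{l-rec} gives
$N\equiv0$. Hence for almost every $\theta$ the entire function
$t\mapsto M(t\theta)$ has no zeros. By the theorems of Hadamard and
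Marcinkiewicz, $\ip\eta\theta$ is Gaussian for these $\theta$. By continuity it
is Gaussian for all $\theta$.
\end{proof}

\begin{remark}\label{r-bessel}
The hypothesis of Lemma \ref{l-key} does not imply that $\eta$ is Gaussian, so
the second use of \eqref{fe} above is essential. For $y=re^{i\varphi}\in\R^2$
put $F(y)=|1+\varepsilon J_2(r)e^{2i\varphi}|^2$, where $J_2$ is the Bessel
function. Then $F(y)=1+\int e^{i\ip yw}\lambda(dw)$ for a complex measure
$\lambda$ on $\{|w|\le2\}$ of norm $O(\varepsilon)$. For small $\varepsilon>0$
the function $1+\int e^{i\ip xw+|w|^2/2}\lambda(dw)$ is an even probability
density with respect to the standard Gaussian measure. This law has the moment
generating function $e^{|y|^2/2}F(y)$, so it is not Gaussian. However, all
circular means of $\log F$ vanish, so $\bar\kappa_k=0$ for every $k\ge3$.
\end{remark}

\section{Proof of Theorem \ref{th1}}

In this section the coefficients are similarities, normalized so that the
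largest modulus is $1$. We use Landau's theorem \cite[Chapter II]{W}: if the
Laplace transform of a nonnegative measure on a half-line has a finite abscissa
of convergence, then this abscissa is a singular point of the transform. We
need three more lemmas.

\begin{lemma}\label{l-mellin}
Let $\sigma\not\equiv0$, and let $\eta$ be a solution with characteristic
function $f\ge0$. Assume that $\gamma=\sup\{s\ge0:\E|\eta|^s<\infty\}$ is
finite.

$1$. We have $\gamma>0$ and $\tau(\gamma)=0$.

$2$. If $f$ has no zeros, $\gamma$ is a simple zero of $\tau$, and $\sigma$ has
no zeros in $(\gamma,\infty)$, then $\lfloor\gamma/2\rfloor$ is even.
\end{lemma}

\begin{proof}
1. Scale $\eta$ so that $f>0$ on the closed unit ball. Put
\[
\Psi(r)=-\int\log f(r\theta)\,d\theta,\qquad
U(r)=\int(1-f(r\theta))\,d\theta .
\]
Then $0\le U\le\min(1,\Psi)$, and $\sum\Psi(a_jr)=\sum\Psi(b_jr)$ for $r\le1$.
For $\re z<0$ let $\Phi(z)=\int_0^1\Psi(r)r^{-z-1}dr$. A change of variables
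gives $\sigma\Phi=G$, where $G$ is the entire function
\[
G(z)=\sum_ja_j^z\int_{a_j}^1\Psi(r)r^{-z-1}dr-
\sum_jb_j^z\int_{b_j}^1\Psi(r)r^{-z-1}dr .
\]
Since $\Psi(r)\to0$ as $r\to0$, we have $z\Phi(z)\to0$ as $z\uparrow0$. So the
meromorphic function $G/\sigma$ is regular at $0$. By Landau's theorem, the
integral $\Phi(z)$ converges for some $z>0$.

For $0<z<2$ we have
$\int_0^\infty(1-\cos t)t^{-z-1}dt=\pi/(2\Gamma(z+1)\sin\frac{\pi z}2)$. Hence,
by Tonelli's theorem and \eqref{beta},
\[
\E|\eta|^z=w(z)\sin\frac{\pi z}2\int_0^\infty U(r)r^{-z-1}dr ,
\]
where $w$ is holomorphic in $\re z>0$ and positive on $(0,\infty)$. It follows
that $\gamma>0$, and that for small $z>0$
\begin{equation}\label{mel}
\E|\eta|^z-w(z)\frac{G(z)}{\tau(z)}=w(z)\sin\frac{\pi z}2
\left(\int_1^\infty\frac{U(r)}{r^{z+1}}\,dr-
\int_0^1\frac{\Psi(r)-U(r)}{r^{z+1}}\,dr\right).
\end{equation}

Choose a noninteger $s\in(0,\gamma)$ with $s+s'>\gamma$, where $s'=\min(s,2)$.
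Near the origin $1-f(y)=P(y)+O(|y|^s)$, where $P$ is an even polynomial with
$P(0)=0$. Both $1-f$ and $P$ are $O(|y|^{s'})$. The function
$g(u)=-\log(1-u)-u$ satisfies $g'(u)=O(|u|)$. Therefore
\[
-\log f-(1-f)=g(1-f)=g(P)+O(|y|^{s+s'}).
\]
So $\Psi-U$ equals an even polynomial in $r$ plus $O(r^{s+s'})$. The last
integral in \eqref{mel} thus extends to the strip $0<\re z<s+s'$ with at most
simple poles, located at even integers. Hence the right side of \eqref{mel}
extends holomorphically to this strip.

By Landau's theorem, $\E|\eta|^z$ is singular at $\gamma$. So $G/\tau$ has a
pole at $\gamma$, and $\tau(\gamma)=0$. Since $\E|\eta|^z>0$ for $0<z<\gamma$,
we also get
\begin{equation}\label{sign}
G(z)/\tau(z)\to+\infty\quad\text{as }z\uparrow\gamma .
\end{equation}

2. Now $\Psi$ is continuous on $[0,\infty)$ and satisfies its equation for all
$r$. By Lemma \ref{l-rec}, the integral
$\Phi_\infty(z)=\int_1^\infty\Psi(r)r^{-z-1}dr$ converges for large $\re z$.
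The same change of variables gives $\Phi_\infty=-G/\sigma$. This function has
no poles in $(\gamma,\infty)$. By Landau's theorem the integral converges
there, so $G/\sigma\le0$ on $(\gamma,\infty)$. The pole of $G/\tau$ at $\gamma$
is simple. Hence \eqref{sign} gives
\[
\sin\frac{\pi z}2\cdot\frac{G(z)}{\sigma(z)}\to-\infty
\quad\text{as }z\downarrow\gamma .
\]
Thus $\sin(\pi z/2)>0$ immediately to the right of $\gamma$, which means that
$\lfloor\gamma/2\rfloor$ is even.
\end{proof}

\begin{lemma}\label{l-zero}
Let $p\ne q$. Assume that $\min(p,q)\le1$, or $d\le2$, or the leading
coefficients commute. Then a characteristic function $f\ge0$ satisfying
\eqref{fe} has no zeros.
\end{lemma}

\begin{proof}
We may assume that $p>q$. Let $U_1,\dots,U_p$ and $V_1,\dots,V_q$ be the
adjoints of the leading coefficients of $L_1$ and $L_2$. They are orthogonal
matrices. Suppose that $f$ has zeros, and let $R$ be the least norm of a zero.
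Put $Z=\{\theta:f(R\theta)=0\}$, and $F_r(\theta)=-\log f(r\theta)\ge0$ for
$r<R$. Then $\min_ZF_r\to\infty$ as $r\uparrow R$. For $|y|\le R$ the
nonleading factors in \eqref{fe} are bounded away from zero. Hence
\begin{equation}\label{top}
\sum_{j=1}^pF_r(U_j\theta)\le\sum_{j=1}^qF_r(V_j\theta)+C,\qquad r<R .
\end{equation}
If $q=0$, this is already a contradiction.

Let $q=1$. By \eqref{fe}, $U_j\theta\in Z$ implies $V_1\theta\in Z$. So the
isometry $V_1U_j^{-1}$ maps the compact set $Z$ into itself, and therefore onto
itself. Choose $\theta$ so that $V_1\theta$ is a minimum point of $F_r$ on $Z$.
Then all the points $U_j\theta$ lie in $Z$, and \eqref{top} gives
$(p-1)\min_ZF_r\le C$. This is a contradiction.

In the remaining cases the group generated by the matrices $U_j,V_j$ has an
Abelian subgroup of index at most $2$. So it has polynomial growth. Let $|g|$
be the word length. Choose $\varepsilon>0$ with
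$pe^{-\varepsilon}>qe^{\varepsilon}$. Write \eqref{top} at the point $g\theta$,
multiply by $e^{-\varepsilon|g|}$, and sum over the group. All the sums
converge, and we obtain
\[
(pe^{-\varepsilon}-qe^{\varepsilon})\sum_ge^{-\varepsilon|g|}F_r(g\theta)
\le C\sum_ge^{-\varepsilon|g|}.
\]
Hence $F_r(\theta)$ is bounded uniformly in $r$, again a contradiction.
\end{proof}

\begin{lemma}\label{l-ex}
Let $\gamma'>\gamma>0$ and $\beta\in\{0,1\}$. Put $l_0=1$ if $\gamma$ is an
even integer, and $l_0=0$ otherwise. For $l\in\{l_0,l_0+1\}$ put
\[
g_l(r)=\epsilon_l\,r^\gamma\log^lr,\qquad
\epsilon_l=(-1)^{\lfloor\gamma/2\rfloor+l-l_0}.
\]
Let $h$ be a smooth real function on $(0,\infty)$ which decreases rapidly at
infinity together with all its derivatives. Assume that
$h(r)=\exp(-g_l(r)-\beta r^{\gamma'})$ near $0$, and put $h(0)=1$. Then for all
large $T$ the function $e^{-T|y|^2}h(|y|)$ is a non-Gaussian characteristic
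function on $\R^d$.
\end{lemma}

\begin{proof}
Let $k$ be the inverse Fourier transform of $h(|y|)$. It is real and
continuous. Let $\chi$ be a smooth compactly supported function equal to $1$
near $0$. Up to a Schwartz function, $h(|y|)$ equals $-\chi(y)g_l(|y|)+v(y)$.
Here $v$ has compact support, and for some $\delta>0$ its derivatives of each
order $n$ are $O(|y|^{\gamma+\delta-n})$. A dyadic partition of unity shows
that $v$ contributes $O(|x|^{-d-\gamma-\delta})$ to $k(x)$.

For $\re z>0$ the inverse Fourier transform of $-|y|^z$ equals
$s(z)|x|^{-d-z}$ outside the origin, where
\[
s(z)=2^z\pi^{-d/2-1}\,\Gamma\Big(\frac{d+z}2\Big)\Gamma\Big(1+\frac z2\Big)
\sin\frac{\pi z}2
\]
(see \cite[Chapter II]{GS}). Differentiate this relation $l$ times in $z$.
Insertion of the factor $\chi$ changes the transform by a function that
decreases rapidly at infinity. Therefore, as $|x|\to\infty$,
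\[
k(x)\sim\epsilon_l\binom l{l_0}s^{(l_0)}(\gamma)\,(-\log|x|)^{l-l_0}\,
|x|^{-d-\gamma}.
\]
The number $s^{(l_0)}(\gamma)$ is nonzero and has the sign
$(-1)^{\lfloor\gamma/2\rfloor}$. So $k$ is integrable, $\int k=h(0)=1$, and for
some $R$
\[
k(x)\ge c|x|^{-d-\gamma}\quad(|x|\ge R),\qquad \int_{|x|\le R}k\ge\tfrac12 .
\]

We must show that $I(x)=\int k(u)e^{-|x-u|^2/(4T)}du$ is nonnegative. If
$|x|\le\varepsilon T$ and $|u|\le R$, then
\[
e^{-|x-u|^2/(4T)}=e^{-|x|^2/(4T)}\big(1+O(\varepsilon+1/T)\big).
\]
So $I(x)>0$ for $|x|\le\varepsilon T$, if $\varepsilon$ is small and $T$ is
large. Fix such an $\varepsilon$. For $|x|>\varepsilon T$ and large $T$, keep
only the balls $|u-x|\le1$ and $|u|\le R$ in the integral. This gives
\[
I(x)\ge c|x|^{-d-\gamma}-Ce^{-\varepsilon|x|/16}>0 .
\]
The resulting characteristic function is not infinitely differentiable at $0$,
so it is not Gaussian.
\end{proof}

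\begin{proof}[\bf Proof of Theorem \ref{th1}]
1. If $\sigma\equiv0$, then every rotation invariant distribution is a
solution. Let $\sigma\not\equiv0$. Since (L1) fails, $\tau$ has a least
positive zero $\gamma$. Let $n\ge1$ be its multiplicity. Then $\gamma$ is a
zero of $\sigma$ of multiplicity $l_0+n$. The equation
$\sum g(a_jr)=\sum g(b_jr)$ is satisfied by $g_l$ for $l<l_0+n$. It is also
satisfied by $r^z$ for every positive zero $z$ of $\sigma$, in particular by
$r^2$. In each case below we choose $h$ as in Lemma \ref{l-ex}, so that
$e^{-T|y|^2}h(|y|)$ satisfies \eqref{fe}.

Let $p=q$, and let $\lambda<1$ be the largest nonleading modulus. Take
$h=\chi e^{-g_{l_0}}$, where $\chi$ is smooth, $\chi=1$ on $[0,\lambda]$, and
$\chi=0$ on $[1,\infty)$. For $|y|<1$ the function $\chi$ contributes the same
factor $\chi(|y|)^p$ to both sides of \eqref{fe}. For $|y|\ge1$ both sides
vanish.

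If $\sigma$ has a zero $\gamma'>\gamma$, take
$h(r)=\exp(-g_{l_0}(r)-r^{\gamma'})$.

In the remaining case $p\ne q$, and $\sigma$ has no zeros in $(\gamma,\infty)$.
Since (L2) fails, either $\lfloor\gamma/2\rfloor$ is even or $n\ge2$. So there
is $l\in\{l_0,l_0+1\}$ with $l<l_0+n$ and $\epsilon_l=1$. Take $h=e^{-g_l}$.

2. Let $\eta$ be a solution with $f\ge0$. Under (L1), it has all moments by the
first part of Lemma \ref{l-mellin}. Under (L2), Lemma \ref{l-zero} applies in
each of the cases (a)--(c), so $f$ has no zeros. The two parts of Lemma
\ref{l-mellin} then show again that $\eta$ has all moments. By Theorem
\ref{th2}, $\eta$ is Gaussian.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
A positive semidefinite matrix $Q$ is the covariance of some Gaussian solution
if and only if
\begin{equation}\label{cov}
\sum_jA_jQA_j^*=\sum_jB_jQB_j^* .
\end{equation}
Taking traces, we see that the condition $\sigma(2)=0$ is necessary. Assume it.
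By Theorem \ref{th1}, all solutions are Gaussian if and only if (L) holds. Here
we use that (L) reduces to (L1) when $p=q$.

Scalar matrices satisfy \eqref{cov}. So a nonscalar covariance satisfies
\eqref{cov} if and only if a nonzero symmetric matrix with zero trace does. On
$\C$ the symmetric operators with zero trace are $y\mapsto u\bar y$,
$u\in\C$. If $A$ is multiplication by $\alpha$, then the map $Q\mapsto AQA^*$
replaces $u$ by $\alpha^2u$. On the quaternions such operators are written
uniquely as $y\mapsto u_1yi+u_2yj+u_3yk$, with purely imaginary $u_1,u_2,u_3$.
The same map replaces each $u_s$ by $\alpha u_s\bar\alpha$. This gives the
stated conditions.
\end{proof}

\begin{remark}\label{r-open}
For $d=3,4$ Theorem \ref{th1} leaves one case undecided: (L2) holds,
$\min(p,q)\ge2$, and the leading coefficients do not commute. Our proof shows
that in this case every solution with a nonvanishing characteristic function is
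Gaussian. We do not know whether Lemma \ref{l-zero} remains true there.
\end{remark}

\begin{remark}
The case $\sigma(2)\ne0$ is simple in every dimension. If $\sigma$ has a zero
$\gamma\in(0,2)$, then $\exp(-|y|^\gamma)$ gives a non-Gaussian solution.
Otherwise every solution has second moments by Lemma \ref{l-mellin}. Its
covariance satisfies \eqref{cov}, and taking traces shows that it is a point
mass.
\end{remark}

\section{Characterization theorems for random vectors}

We deduce Theorem \ref{th3} from a more general statement. It also applies to
complex and quaternion random vectors with diagonal coefficient matrices.

\begin{theorem}\label{th4}
Let $\R^d=X_1\oplus\dots\oplus X_m$ be an orthogonal decomposition. Let
$A_j,B_j$ act on each $X_k$ as similarities with moduli $a_{jk},b_{jk}$, and
let $\sum_ja_{jk}^2=\sum_jb_{jk}^2$ for all $k$. Then all solutions are
Gaussian if and only if the following two conditions hold.

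$1$. For each $k$ the forms restricted to $X_k$ have only Gaussian solutions.

$2$. For all $k\ne l$ the list $(a_{jk}a_{jl})_j$ is not a permutation of the
list $(b_{jk}b_{jl})_j$.
\end{theorem}

We prepare the proof with two lemmas. For a convex function
$N\colon\R^m\to[0,\infty)$ with $N(0)=0$ put
\[
\cC=\{v\in\R^m:N(sv)=0\text{ for all }s\ge0\}.
\]
This is a convex cone. A bounded convex function on $[0,\infty)$ is
nonincreasing. Hence $v\in\cC$ as soon as $N(sv)$ is bounded for $s\ge0$. Also
$N(x+v)\le N(x)$ for $v\in\cC$ and all $x$, because
$N(x+sv)\le\frac12N(2x)$ for $s\ge0$.

\begin{lemma}\label{l-cone}
Let $N$ be as above, with $N(x)\le Ce^{C|x|}$. Assume that for two finite lists
of vectors $\mathbf a_j,\mathbf b_j$
\begin{equation}\label{diff}
\sum_jN(x+\mathbf a_j)=\sum_jN(x+\mathbf b_j),\qquad x\in\R^m .
\end{equation}
Let $w$ be a linear functional such that $(w(\mathbf a_j))$ is not a
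permutation of $(w(\mathbf b_j))$. Let $w(u)=1$ and $-u\in\cC$, and let $v$ be
an interior point of $\cC\cap\ker w$ in the space $\ker w$. Then $u+Tv\in\cC$
for some $T>0$.
\end{lemma}

\begin{proof}
Put $n(t,s)=N(tu+sv)$. This function is nondecreasing in $t$, and nonincreasing
and convex in $s$. For $s\ge0$ it vanishes if $t\le0$, and it is at most
$Ce^{Ct}$ if $t\ge0$.

Write each of the vectors $\mathbf a_j,\mathbf b_j$ as $\lambda u+\zeta$ with
$\zeta\in\ker w$. Choose $c>0$ such that $cv\pm\zeta\in\cC$ for all these
$\zeta$. Both $N(tu+sv+\lambda u+\zeta)$ and $n(t+\lambda,s)$ lie between
$n(t+\lambda,s+c)$ and $n(t+\lambda,s-c)$. By convexity, for every $h>0$ they
differ by at most
\[
\frac{2c}h\,n(t+\lambda,s-c-h).
\]
Make these replacements in \eqref{diff} and cancel equal terms. By hypothesis,
some terms remain. Isolate the one with the largest $\lambda$ and shift $t$. We
obtain
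\begin{equation}\label{step}
n(t,s)\le C_1n(t-\delta,s)+\frac{C_1}h\,n(t+\ell,s-c-h),
\end{equation}
where $C_1,\delta>0$ and $\ell\ge0$ do not depend on $t,s,h$.

Choose $\Lambda>0$ so large that $C_1e^{-\Lambda\delta}\le\frac14$ and
$n(t,s)e^{-\Lambda t}$ is bounded for $t\in\R$, $s\ge0$. Then choose $h$ with
$C_1e^{\Lambda\ell+1}/h\le\frac14$, and put $\varepsilon=1/(c+h)$. For $R\ge0$
let
\[
W_R=\sup_{t\in\R,\ s\ge0}n(t,s)\exp\big(-\Lambda t+\varepsilon\min(s,R)\big)
<\infty .
\]
For $s\le c+h$ the expression under the supremum is at most $eW_0$. For $s>c+h$
it is at most $W_R/2$, by \eqref{step}. Hence $W_R\le eW_0$ for all $R$. Thus
$n(t,s)\le eW_0e^{\Lambda t-\varepsilon s}$ for $s\ge0$. So $N$ is bounded on
the ray spanned by $u+(\Lambda/\varepsilon)v$.
\end{proof}

Now let $\eta=(\eta_1,\dots,\eta_m)$ be a symmetric random vector whose
components $\eta_k\in X_k$ are Gaussian. By H\"older's inequality,
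$M(z)=\E e^{\ip\eta z}$ is entire and $|M(z)|\le e^{C|z|^2}$. For the rest of
the paper $\theta=(\theta_1,\dots,\theta_m)$ is a tuple of unit vectors
$\theta_k\in X_k$, and $d\theta$ is the product of the uniform measures. Put
\[
M_\theta(t)=M(t_1\theta_1+\dots+t_m\theta_m),\qquad t\in\C^m .
\]
Scale $\eta$ so that no $M_\theta$ vanishes in the polydisc $\max|t_k|<2$.
There
\[
\log M_\theta(t)=\sum_\nu\kappa_\nu(\theta)t^\nu ,
\]
where $\nu$ runs over multi-indices. For $I\subset\{1,\dots,m\}$ write
$\nu(I)=\sum_{k\in I}\nu_k$, and let $\mathbf 1_I\in\R^m$ be the indicator
vector of $I$. Put $|\nu|=\sum\nu_k$ and
\[
S=\{\nu:|\nu|\ge3,\ \kappa_\nu\not\equiv0\}.
\]
The vector $\eta$ is Gaussian if and only if $S$ is empty. Define the averaged
Ronkin function
\begin{equation}\label{ronkin}
N(x)=\int\int_{[0,2\pi]^m}
\log\big|M_\theta(e^{x_1+i\varphi_1},\dots,e^{x_m+i\varphi_m})\big|\,
\frac{d\varphi}{(2\pi)^m}\,d\theta .
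\end{equation}
The mean of a plurisubharmonic function over a torus is convex in the
logarithms of the radii, and it is not less than the value at the center (see
\cite{R}). So $N$ is convex and $0\le N(x)\le C\sum e^{2x_k}$. Moreover
$N(x)=0$ if all $x_k\le0$. Hence the cone $\cC$ of this function contains the
negative orthant.

\begin{lemma}\label{l-supp}
In this setting the following statements hold.

$1$. If $v\in\cC$, then $\ip\nu v\le2\max(0,v_1,\dots,v_m)$ for all $\nu\in S$.

$2$. If $\nu(I)\le T\nu(I^c)+T$ on $S$ for some $T$, then $\nu(I)\le\nu(I^c)$
on $S$.

$3$. If $\nu(I)\le\nu(I^c)$ on $S$, then
$\mathbf 1_I-\mathbf 1_{I^c}\in\cC$.
\end{lemma}

\begin{proof}
1. Fix $s\ge0$. Since $N(sv)=0$, Jensen's formula shows that for almost all
$(\theta,\varphi)$ the function
\[
\lambda\mapsto
M_\theta(\lambda e^{sv_1+i\varphi_1},\dots,\lambda e^{sv_m+i\varphi_m})
\]
has no zeros in the disc $|\lambda|<1$. Its logarithm vanishes at $0$ and has
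real part at most $C\sum e^{2sv_k}$. By Carath\'eodory's inequality for Taylor
coefficients, for every $n$,
\[
\Big|\sum_{|\nu|=n}\kappa_\nu(\theta)e^{s\ip\nu v+i\ip\nu\varphi}\Big|
\le2C\sum_ke^{2sv_k}.
\]
By continuity this holds for all $(\theta,\varphi)$. Taking a Fourier
coefficient in $\varphi$, we get the same bound for
$|\kappa_\nu(\theta)|e^{s\ip\nu v}$. Now let $s\to\infty$.

2. Fix $\theta$ and $u\in\R^m$. Put
$Y=\sum_{k\in I}u_k\ip{\eta_k}{\theta_k}$ and
$Z=\sum_{k\notin I}u_k\ip{\eta_k}{\theta_k}$. By hypothesis, near the origin
\[
\log\E e^{sY+tZ}=\sum_{n\ge0}P_n(s)t^n ,
\]
where all $P_n$ are polynomials. By the theorem of Marcinkiewicz, $Y$ is
Gaussian and $\deg P_0\le2$. Further, $\E Z^ne^{sY}=Q_n(s)\,\E e^{sY}$ for some
polynomials $Q_n$.

We claim that $\deg Q_n\le n$. This is clear if $Y=0$ or $Q_n=0$. Otherwise,
the map $g\mapsto\E g(Y)e^{sY}/\E e^{sY}$ is a bijection of the space of
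polynomials which preserves degrees. By uniqueness of the Laplace transform,
$\E(Z^n\mid Y)=g_n(Y)$ for a polynomial $g_n$ with $\deg g_n=\deg Q_n$. Since
$Z$ is a finite sum of Gaussian variables, $\|Z\|_{L^r}=O(\sqrt r)$ as
$r\to\infty$. Since $Y$ is Gaussian, the event $Y\ge\sqrt r$ has probability at
least $e^{-Cr}$. So for large $r$
\[
c\,r^{(\deg g_n)/2}\le\|g_n(Y)\|_{L^r}\le\|Z^n\|_{L^r}\le Cr^{n/2}.
\]
This proves the claim.

From the identity $\sum_{n\ge1}P_nt^n=\log(1+\sum_{n\ge1}Q_nt^n/n!)$ we now get
$\deg P_n\le n$ for $n\ge1$. The coefficient of $s^i$ in $P_n$ is the sum of
$\kappa_\nu(\theta)u^\nu$ over all $\nu$ with $\nu(I)=i$ and $\nu(I^c)=n$. As
$u$ and $\theta$ are arbitrary, statement 2 follows.

3. Put $v=\mathbf 1_I-\mathbf 1_{I^c}$. Then $\ip\nu v\le0$ on $S$. Hence for
every $s\ge0$ the series $\sum\kappa_\nu(\theta)t^\nu$ converges absolutely on
the polydisc $|t_k|\le e^{sv_k}$. By the identity theorem, $M_\theta$ is the
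exponential of this series there. So $N(sv)=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th4}]
\emph{Necessity.} A solution on $X_k$ is also a solution on $\R^d$, so
condition 1 is necessary. Suppose that condition 2 fails for a pair $k\ne l$.
Average the Gaussian characteristic functions
\[
\exp\big(-|y_k|^2-|y_l|^2+\ip{y_k}{\theta_k}\ip{y_l}{\theta_l}\big)
\]
over $\theta_k$ and $\theta_l$. We obtain a characteristic function
$e^{-|y_k|^2-|y_l|^2}F(|y_k||y_l|)$, where $F(s)=1+cs^2+\dots$ with $c>0$. It
is not Gaussian, and it satisfies \eqref{fe}.

\emph{Sufficiency.} We may assume that $m\ge2$. Let $\eta$ be a symmetric
solution. Its components are Gaussian by condition 1, so Lemma \ref{l-supp}
applies. Since $M$ satisfies \eqref{fe}, the function \eqref{ronkin} satisfies
\eqref{diff} with
\[
\mathbf a_j=(\log a_{j1},\dots,\log a_{jm}),\qquad
\mathbf b_j=(\log b_{j1},\dots,\log b_{jm}).
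\]
We prove by induction on $|I|$ that
\begin{equation}\label{half}
\nu(I)\le\nu(I^c)\quad\text{for all }\nu\in S .
\end{equation}
Let $e_1,\dots,e_m$ be the standard basis of $\R^m$, and put
$v=-\mathbf 1_{I^c}$.

Let $I=\{k\}$. The list $(a_{jk})_j$ is not a permutation of $(b_{jk})_j$, for
otherwise every rotation invariant law on $X_k$ would be a solution. Apply
Lemma \ref{l-cone} with $w(x)=x_k$ and $u=e_k$. We get $e_k+Tv\in\cC$.
Statement 1 of Lemma \ref{l-supp} gives $\nu_k\le T\nu(I^c)+2$ on $S$.
Statement 2 now gives \eqref{half}, and statement 3 gives
\begin{equation}\label{vk}
e_k-\sum_{i\ne k}e_i\in\cC .
\end{equation}

Let $I=\{k,l\}$. Put $w(x)=x_k+x_l$ and $u=(e_k+e_l)/2$. By \eqref{vk}, the
cone $\cC\cap\ker w$ contains the two vectors $v\pm(e_k-e_l)$. It also contains
$-e_i$ for $i\notin I$. Hence $v$ is an interior point of this cone in
$\ker w$. This is true also for $m=2$, when $v=0$ and the cone is the whole
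line $\ker w$. By condition 2, Lemma \ref{l-cone} applies, and $u+Tv\in\cC$ for
some $T$. Statements 1 and 2 of Lemma \ref{l-supp} again give \eqref{half}.

Let $|I|=n\ge3$. For each $J\subset I$ with $|J|=n-1$, the induction hypothesis
says that $\nu(J)\le|\nu|/2$. Adding these $n$ inequalities, we get
\[
\nu(I)\le\frac n{2(n-1)}|\nu|\le\frac34|\nu| .
\]
So $\nu(I)\le3\nu(I^c)$ on $S$. Statement 2 of Lemma \ref{l-supp} gives
\eqref{half}.

For $I=\{1,\dots,m\}$ the inequality \eqref{half} says that $S$ is empty. Thus
$\eta$ is Gaussian.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
After a real linear change of coordinates, $\R^d$ is an orthogonal sum of lines
and planes, on which all the coefficients act as multiplications by real and
complex numbers respectively. Apply Theorem \ref{th4}. By Theorem \ref{th1} for
dimensions $1$ and $2$, its condition 1 is equivalent to condition 1 of Theorem
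\ref{th3}. Condition 2 of Theorem \ref{th3} differs from that of Theorem
\ref{th4} only by including the two conjugate eigenvectors of each plane. For
such a pair it follows from (L).
\end{proof}

\begin{remark}
In general condition 2 does not follow from condition 1. In $\R^2$ take
\[
L_1=\diag(5,7)\,\xi_1+\diag(5,1)\,\xi_2,\qquad
L_2=\diag(7,5)\,\xi_1+\diag(1,5)\,\xi_2 .
\]
Both coordinates satisfy (L1), so every solution has Gaussian coordinates.
However, both lists of products equal $(35,5)$. Hence there is a solution which
is not Gaussian.
\end{remark}

\end{document}
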